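# EXPLORATION BONUSES MAKE IMPLICIT POLICY ITERATION POLYNOMIAL AND NEARLY HORIZON-FREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An update that improves the policy at every step can still take exponentially long to find a good one. Implicit values define such an update: multiply the probabilities of better actions by $\tau$ and those of worse actions by $1-\tau$. We study the cost of repeating it in an MDP with $S$ states, $m$ state–action pairs, and effective horizon $H=1/(1-\gamma)$. Even with exact implicit values, it can need $2^{S-O(1)}$ iterations. An inverse-visitation bonus reduces this to $\mathrm{poly}(m)\log(H/\varepsilon)$ iterations in every MDP, and yields a form of policy iteration that runs in polynomial time when the discount is part of the input. The mechanism survives sampling. When values are at most one, an on-policy algorithm that stores $O(m)$ numbers finds an $\varepsilon$-optimal policy from $\mathrm{poly}(m,1/\varepsilon,\log H)$ episodes. It needs no transition model, replay buffer, resets to chosen states, or coverage assumption. To our knowledge, earlier guarantees for model-free and policy-gradient exploration are polynomial in $H$.

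## 1 INTRODUCTION

Policy optimization needs both a direction of improvement and a reason to expect that following it leads somewhere quickly. Implicit Q-learning (Kostrikov et al., 2022) supplies a direction. Anonymous (2027) proves that its recursive expectile value is the ordinary value of a reweighted policy $\pi_\tau$, which is at least as good as the behavior policy $\pi$. That paper uses these values for on-policy learning over long horizons. On its larger DeepSea tasks, they succeed when combined with an exploration bonus and fail alone. Its theory covers a single improvement step.

We ask three questions about the whole learning process. Does repeating the implicit step find a good policy quickly? What does a bonus contribute? How much must the horizon cost?

The last question reaches beyond implicit values. Standard bounds for policy iteration and natural policy gradient grow polynomially with $H$, and Howard's policy iteration can take exponentially many steps when $H$ is large (Fearnley, 2010; Hollanders et al., 2012). Logarithmic dependence on $H$ is known for planning through linear programming. It is also known for learning through algorithms that retain transition counts or trajectories (Wang et al., 2020; Zhang et al., 2021). We show that reweighting actions on-policy is enough for both.

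We make three contributions. **First**, we construct a deterministic chain on which exact implicit policy iteration is exponentially slow (Theorem 2). **Second**, we prove that a visitation bonus gives the same iteration a geometric rate that is independent of the discount (Theorem 7). **Third**, we give a model-free, on-policy algorithm whose episode count is polynomial in the size of the MDP and polylogarithmic in the horizon (Theorem 9). Both upper bounds use a multi-step return that stops at the next visit to the *same state*. This return shows that neither the effect of a small reweighting nor the noise in estimating that effect need grow with $H$.

## 2 Preliminaries

We consider a finite MDP with $S$ states, $m$ state–action pairs, an arbitrary start distribution, rewards in $[0,1]$ with means $r$, and discount $0<\gamma<1$. An *episode* ends independently after each step with probability $1-\gamma$. Its mean length is $H=1/(1-\gamma)$, and its expected total reward is the discounted return. Throughout, $0<\varepsilon\le1$.

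We index pairs by $i=(s,a)$. For a stationary policy $\pi$, let $d_i^\pi$ be the expected number of visits to $i$ in an episode. Let $d^\pi(s)=\sum_a d^\pi_{s,a}$, and let $q^\pi(s)$ be the probability of visiting $s$. For a reward function $f$ with ordinary advantage $A_f^\pi$, write

$$J_f(\pi)=\sum_i d_i^\pi f_i,\qquad g_f^\pi(i)=d_i^\pi A_f^\pi(i).$$

We abbreviate $J=J_r$ and $J^*=\max_\pi J(\pi)$.

**Standard identities.** For $h\in\mathbb R^m$, let $\pi^h(a\mid s)\propto\pi(a\mid s)e^{h(s,a)}$. The performance-difference and softmax policy-gradient identities are (Kakade & Langford, 2002; Agarwal et al., 2021)

$$J_f(\mu)-J_f(\pi)=\sum_i d_i^\mu A_f^\pi(i),\qquad \nabla_hJ_f(\pi^h)=g_f^{\pi^h}.\tag{1}$$

A convex combination of visitation vectors is the visitation vector of the policy obtained by normalizing it at each state (Puterman, 1994).

**Implicit policies.** Fix $1/2<\tau<1$ and let $\Delta_\tau(u)=\max\{\tau u,(1-\tau)u\}$. For a policy $\pi$ and reward $f$, consider

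$$Q(s,a)=f(s,a)+\gamma\,\mathbb E[V(s')\mid s,a],\qquad \mathbb E_{a\sim\pi(\cdot\mid s)}\Delta_\tau\big(Q(s,a)-V(s)\big)=0.\tag{2}$$

These equations have a unique solution, and it is the ordinary value pair of the policy $\pi_\tau$ defined next (Anonymous, 2027, Theorems 3 and 5).

**Definition 1** (Reweighting steps). *Let*

$$\eta=\log\frac{\tau}{1-\tau},\qquad \eta_0=\min\Big\{\eta,\frac1{4S}\Big\}.$$

*For a set $U$ of pairs, $\pi[U]=\pi^{\eta\mathbf 1_U}$ reweights $\pi$ by $\tau$ on $U$ and by $1-\tau$ elsewhere. The implicit step produces $\pi_\tau=\pi[\{Q\ge V\}]$, with $(Q,V)$ from Equation (2). The sign step produces $\pi[\{A_f^\pi\ge0\}]$.*

## 3 From Exponential to Polynomial Policy Improvement

We begin with the lower bound. We then control the effect of a small reweighting uniformly over horizons, and use this control to analyze the bonus.

### 3.1 Exact Implicit Steps Can Be Exponentially Slow

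**Theorem 2** (Lower bound without a bonus). *For every $n\ge1$ and $\gamma$, there is a deterministic MDP with $n+O(1)$ states and two actions with the following property. Start from the uniform policy $\pi_0$ and take exact implicit steps at any levels $\tau_k\in(1/2,0.73]$. Then*

$$J(\pi_k)<J^*/2\qquad\text{for all }k\le2^n.$$

*The same holds for sign steps.*

*Proof sketch.* Each state of a chain offers a safe exit. It learns to take that exit until the next state has been solved, and must then undo all of those updates. The waiting time doubles from one state to the next. See Appendix A.1. □

**Remark 1** (An optimization failure). The implicit values are exact at every state, and every step satisfies the improvement guarantee of Anonymous (2027). The delay comes from driving useful actions to very small probabilities.

### 3.2 Small Reweightings at Any Horizon

**Definition 3** (Excursion returns). *An excursion from $s$ starts at a visit to $s$ and ends just before the next visit, or with the episode. Let $R_{s,a}$ be the total reward of the excursions from $s$ that begin with action $a$. Let $I_{s,a}$ indicate that $s$ is visited and that its last visit uses $a$. Put $R_s=\sum_aR_{s,a}$ and $I_s=\sum_aI_{s,a}$.*

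**Lemma 4** (Excursion identity). *If $q^\pi(s)>0$, then under policy $\pi$ and reward $f$,*

$$g_f^\pi(s,a)=\mathbb E R_{s,a}-\mathbb E R_s\,\frac{\mathbb E I_{s,a}}{\mathbb E I_s}.\tag{3}$$

For nonnegative rewards, $R_{s,a}$ and $R_s$ are at most the episode's return, however often $s$ is revisited. This gives the following bounds.

**Proposition 5** (Discount-independent step bounds). *Let $\pi$ have full support, let $f$ be any reward, and write $g=g_f^\pi$ and $g_+=\max\{g,0\}$.*

*(a) If $h\in[0,\eta]^m$, then $e^{-S\eta}d_i^\pi\le d_i^{\pi^h}\le e^{S\eta}d_i^\pi$ for every $i$.*

*(b) If $\eta\le1/(4S)$ and $g\ge0$ on $U$, then $J_f(\pi[U])-J_f(\pi)\ge\frac\eta2\sum_{i\in U}g(i)$.*

*(c) For every $\tau$, $J_f(\pi_\tau)-J_f(\pi)\ge\frac{\eta_0}2\sum_i g_+(i)$. If $\eta\le1/(4S)$, this gain is at most $2\eta\sum_i g_+(i)$.*

*Proof sketch.* Equation (3) bounds the derivative of $\log d_i^{\pi^h}$, which gives (a). The other parts follow from performance differences and the optimality of $\pi_\tau$ among reweightings with $h\in[0,\eta]^m$. Appendix A.2 proves the lemma and the proposition. □

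**Remark 2** (Implicit steps and sign steps). When $\eta\le1/(4S)$, the sign step obtains at least a quarter of the implicit gain, for every discount. It requires only an ordinary policy evaluation.

### 3.3 A Visitation Bonus Gives a Geometric Rate

In this subsection we delete unreachable states. Every full-support policy then has $d^\pi>0$.

**Definition 6** (Implicit policy iteration with a bonus). *Start with the uniform policy and $\beta=H$. In each iteration, set*

$$f_i=r_i+\beta/d_i^\pi,\tag{4}$$

*compute $\pi_\tau$ for this reward, and let $G=J_f(\pi_\tau)-J_f(\pi)$.*

- *If $G<\eta_0\beta/4$, return $\pi$ when $m\beta\le\varepsilon$, and halve $\beta$ otherwise.*
- *If $G\ge\eta_0\beta/4$, take a step.*

*A full step replaces $\pi$ by $\pi_\tau$. A partial step replaces it by the policy with visitation vector $(1-\alpha)d^\pi+\alpha d^{\pi_\tau}$, where*

$$\alpha=\frac{\theta}{2\big(m+\sum_i d_i^{\pi_\tau}/d_i^\pi\big)},\qquad\theta=\frac{\eta_0}{8m}.$$

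**Theorem 7** (Logarithmic dependence on horizon and accuracy). *Let $L=S\log(2mH)+\log(1/\varepsilon)$. In every MDP, the iteration returns a policy with $J(\pi)\ge J^*-\varepsilon$ within*

*(a) $O(mL/\eta)$ iterations with full steps, provided $\eta\le1/(8mS^2)$. At the largest allowed $\eta$, this is $O(m^2S^2L)$.*

*(b) $O(m^3L/\eta_0^2)$ iterations with partial steps, for any $\tau\in(1/2,1)$. For fixed $\tau$, this is $O(m^3S^2L)$.*

*After the first halving, the number of iterations per halving of $\beta$ has a bound independent of $\gamma$.*

*Proof sketch.* The reward (4) is the gradient of $J+\beta\sum_i\log d_i$ with respect to visitation. A large gain increases a barrier potential of this form by a fixed amount. A small gain certifies $J^*-J(\pi)\le m\beta$. See Appendix A.3. □

**Corollary 8** (A polynomial-time policy iteration). *Use full sign steps with $e^\eta=1+1/(8mS^2)$, and replace the test $G<\eta_0\beta/4$ by $\max_i g_f^\pi(i)<\beta/2$. This returns an $\varepsilon$-optimal policy within $O(m^2S^2L)$ iterations. Each iteration computes the visitation vector and the value of one policy. For a rational MDP, the running time is polynomial in the input length, including that of $\gamma$, and in $\log(1/\varepsilon)$.*

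**Remark 3** (The logarithm is necessary). Consider a state with two actions: stay for reward $1/H$, or leave forever for nothing. Leaving with probability $x$ gives value at most $1/(Hx)$, while the optimum is one. Starting from the uniform policy, reweighting steps therefore need $\Omega(\eta^{-1}\log H)$ iterations to reach value $1/2$ when $H$ is large.

## 4 Learning from On-Policy Episodes

The learner now knows only the state and action sets, $\gamma$, and $\varepsilon$. We assume $V^*(s)\le1$ for all $s$. This covers sparse tasks with a single success reward, and dense tasks after rescaling rewards by $1-\gamma$.

**Keeping counts measurable.** A state can have a large expected count because it is entered very rarely and then occupied for a long time. Such a count cannot be estimated from a few episodes. We therefore give bonuses only on a growing set $\mathcal K$ of discovered states. We also multiply each bonus by the ratio of a pair's record count to its current count. This keeps discovered states from becoming too rare again. We write $i\in\mathcal K$ when the state of pair $i$ belongs to $\mathcal K$.

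**Parameters.** For a sufficiently large absolute constant $c$, set

$$\beta=\frac{\varepsilon^2}{c\,m^2\log(eH)},\qquad p=\frac{\varepsilon\beta}{48S^2},\qquad\eta=\frac{\beta}{256S^2},\qquad T=\Big\lceil\frac{128}{\eta\beta}\Big\rceil+S+1,$$

$$\nu=\frac{p\beta}{8m},\qquad\zeta=\frac{\beta\nu}{300},\qquad n=\Big\lceil\frac{4500\,mT}{\nu\zeta^2}\Big\rceil.$$

**Algorithm 1** (On-policy reweighting with a count bonus). Start with uniform $\pi$, $\mathcal K=\emptyset$, and records $z=0$. Repeat for at most $T$ rounds.

1. **Count.** Run $n$ episodes of $\pi$, and let $\hat d_i$ be the mean count of pair $i$. For $s\notin\mathcal K$, let $\hat x(s)$ be the fraction of episodes whose first state outside $\mathcal K$ is $s$. Add to $\mathcal K$ all states with $\hat x(s)\ge p$. Then set $z_i\leftarrow\max\{z_i,\hat d_i\}$ for $i\in\mathcal K$.
2. **Evaluate.** Let $\hat b_i=\beta z_i/\hat d_i^{\,2}$ on $\mathcal K$, and $\hat b_i=0$ elsewhere. Run $n$ fresh episodes, adding $\hat b$ to the observed rewards. For $i\in\mathcal K$, compute $\hat g(i)$ by substituting sample means in Equation (3).
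3. **Reweight.** Let $U=\{i\in\mathcal K:\hat g(i)\ge\beta/8\}$. If $U$ is empty and no state was added, return $\pi$. Otherwise set $\pi\leftarrow\pi[U]$.

If a denominator vanishes or the rounds run out, return the current policy.

To compute $R_{s,a}$ online, remember the latest action at each visited state and credit each reward to those pairs. No trajectory needs to be stored.

**Theorem 9** (Nearly horizon-free model-free learning). *In every MDP with $V^*\le1$, Algorithm 1 returns a policy with $J(\pi)\ge J^*-\varepsilon$ with probability at least $9/10$. It stores $O(m)$ numbers and uses at most*

$$2nT=\mathrm{poly}\big(m,\,1/\varepsilon,\,\log(eH)\big)$$

*episodes, each drawn from the given start distribution under the current policy.*

The proof needs to pass from expected counts to visiting probabilities. A direct comparison loses a factor $H$. The next lemma loses only a factor $S$.

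**Lemma 10** (Counts control reachability). *Let $C\ge1$, and suppose $d_i^\mu\le Cd_i^\pi$ for all pairs at states in a set $\mathcal K'$. For every set $B$ of states,*

$$\mathbb P^\mu(\text{reach }B\text{ with all earlier states in }\mathcal K')\le CS\,\mathbb P^\pi(\text{reach }B).$$

*Proof sketch of Theorem 9.* Policy steps increase $J(\pi)-\beta\sum_{i\in\mathcal K}z_i/d_i^\pi$, and record updates decrease it by at most one in total. Counts therefore stay within a polynomial factor of their records, and Lemma 10 keeps discovered states observable. At termination, the same lemma shows that an optimal policy rarely leaves $\mathcal K$. Appendices A.4 and A.5 give the full proofs. □

## 5 Related Work

**Implicit values and learning from successes.** Kostrikov et al. (2022) introduced the expectile recursion, and Hansen-Estruch et al. (2023) identified its action weights. Anonymous (2027) proves convergence and improvement for a fixed behavior policy. The optimality property behind Proposition 5(c) is the dual representation of expectiles (Bellini et al., 2014). For a different reweighting rule, success conditioning, Russo (2026) gives a trust-region interpretation and Brun & Sun (2026) prove convergence.

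**Complexity of policy improvement.** Howard's method takes $O(mH\log H)$ iterations (Scherrer, 2016). General bounds for natural policy gradient and policy mirror descent are also polynomial in $H$ (Agarwal et al., 2021; Johnson et al., 2023). Those bounds can be independent of $S$. Ours exchange that property for logarithmic dependence on $H$. Theorem 2 follows the idea of compounding delays along a chain, which Li et al. (2021a) used for softmax policy gradient.

**Barriers and visitation objectives.** The potential in Theorem 7 comes from interior-point methods (Karmarkar, 1984). These already solve known MDPs in polynomial time, with better exponents (Ye, 2005). Our contribution is that statewise reweighting can replace their Newton steps, which makes an on-policy version possible. The partial step is related to conservative policy iteration (Kakade & Langford, 2002), local linear optimization (Garber & Hazan, 2016), and exploration through concave visitation objectives (Hazan et al., 2019).

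**Horizon-free learning.** Jiang & Agarwal (2018) asked whether the number of episodes must grow polynomially with the horizon. Wang et al. (2020) and Zhang et al. (2021) obtained polylogarithmic dependence. Li et al. (2021b) and Zhang et al. (2022) removed the dependence. These works use fixed-length episodes and retain trajectories or transition statistics. Model-free algorithms (Jin et al., 2018; Zhang et al., 2020) and policy gradient with bonuses (Agarwal et al., 2020) have bounds polynomial in $H$. We know of no earlier online algorithm that combines $O(m)$ storage with a polylogarithmic horizon dependence. Our discovered set follows the known-state idea of Kearns & Singh (2002).

**Traces and regeneration.** The statistics in Definition 3 are replacing traces (Singh & Sutton, 1996). Equation (3) is a regenerative gradient formula in the tradition of Marbach & Tsitsiklis (2001), with each state serving as its own regeneration point. Proposition 5(a) is a form of the entrywise perturbation bound for Markov chains (O'Cinneide, 1993).

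## 6 Conclusion and Limitations

Repeated implicit improvement can take exponential time even with a perfect critic. A visitation bonus makes it polynomial in the size of the MDP and logarithmic in the horizon. With excursion returns, the same reweighting rule learns from on-policy episodes at a cost polylogarithmic in the horizon.

The results are tabular, and the exponents are large. Our unoptimized parameters give $O(S^{10}m^{28}\varepsilon^{-27}\log^{12}(eH))$ episodes, far more than model-based bounds. Each episode still contains $H$ transitions on average. Algorithm 1 uses ordinary advantages, as Remark 2 justifies, and bonuses built from current and record counts. We do not prove these guarantees for the $\mathrm{IQ}(\tau,\lambda)$ estimator of Anonymous (2027) or for random network distillation.

## A Constructions and Proofs

### A.1 The Slow Chain: Proof of Theorem 2

**The MDP.** The states are $j=-4999,\dots,n$, together with an absorbing state of reward zero. Episodes start at $n$. Put

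$$c_j=0\quad(j\le0),\qquad c_j=\frac{j}{2(j+1)}\quad(j\ge1).$$

At state $j$, the action *stop* pays $\gamma^{j+4999}c_j$ and moves to the absorbing state. The action *continue* pays zero and moves to $j-1$, except at $j=-4999$, where it pays one and moves to the absorbing state.

Let $p_k(j)$ be the probability of continuing under $\pi_k$, and let $W_k(j)=\gamma^{-(j+4999)}V^{\pi_k}(j)$. With $W_k(-5000)=1$,

$$W_k(j)=(1-p_k(j))\,c_j+p_k(j)\,W_k(j-1).\tag{5}$$

These normalized values lie in $[0,1]$, and always continuing attains one.

**The updates.** Let $\eta_k\le1$ be the log-odds of the level used to produce $\pi_k$, and let $t_k=\eta_1+\dots+\eta_k$. This step changes the log-odds of each $p(j)$ by at most $\eta_k$.

The implicit values of $\pi_{k-1}$ are the ordinary values of $\pi_k$. An implicit step therefore lowers the log-odds at $j$ by exactly $\eta_k$ if $W_k(j-1)<c_j$. A sign step does so if $W_{k-1}(j-1)<c_j$.

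**The induction.** Put $T_j=2^j+j+5$. We claim that for $1\le j\le n+1$,

$$W_k(j-1)<c_j\qquad\text{whenever }t_k\le T_j.\tag{6}$$

For $j=1$, all log-odds are at most $T_1=8$, so $W_k(0)\le(1+e^{-8})^{-5000}<1/4=c_1$.

Suppose (6) holds for $j\le n$. If $t_k\le T_j$, Equation (5) gives $W_k(j)\le c_j<c_{j+1}$.

If $T_j<t_k\le T_{j+1}$, let $k'$ be the last index with $t_{k'}\le T_j$. Then $t_{k'}>T_j-1$, and every step through $k'$ lowered the log-odds at $j$. At time $k$, these log-odds are at most

$$t_k-2t_{k'}\le T_{j+1}-2T_j+2=-j-2.$$

Consequently,

$$W_k(j)\le c_j+e^{-j-2}<c_j+\frac1{2(j+1)(j+2)}=c_{j+1}.$$

This proves (6). Since $t_k\le k$, its last case gives $W_k(n)<1/2$ for all $k\le2^n$. □

### A.2 Excursions and Step Bounds: Proofs of Lemma 4 and Proposition 5

*Proof of Lemma 4.* Let $G_a$ be the mean reward of an excursion from $s$ that begins with $a$. Let $e_a$ be its probability of not returning to $s$. The strong Markov property gives $Q_f^\pi(s,a)=G_a+(1-e_a)V_f^\pi(s)$, so

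$$A_f^\pi(s,a)=G_a-e_aV_f^\pi(s).\tag{7}$$

Summing over visits gives $\mathbb ER_{s,a}=d^\pi_{s,a}G_a$ and $\mathbb EI_{s,a}=d^\pi_{s,a}e_a$. Also, $R_s$ is the reward from the first visit to $s$ onward. Thus $\mathbb ER_s=q^\pi(s)V_f^\pi(s)$, while $\mathbb EI_s=q^\pi(s)$. Multiplying (7) by $d^\pi_{s,a}$ proves (3). □

For $f\ge0$, both terms in (3) lie in $[0,J_f(\pi)]$. Splitting a general $f$ into its positive and negative parts gives

$$|g_f^\pi(i)|\le J_{|f|}(\pi).\tag{8}$$

*Proof of Proposition 5(a).* Let $f\ge0$ and $h\in[0,\eta]^m$. By (3), $\sum_a g_f^\pi(s,a)h(s,a)$ is a difference of two numbers in $[0,\eta J_f(\pi)]$. Unvisited states contribute zero. Applying this at the policy $\pi^{th}$ and using (1),

$$\Big|\frac{d}{dt}J_f(\pi^{th})\Big|\le S\eta\,J_f(\pi^{th}).$$

Take $f$ to be the indicator of pair $i$ and integrate over $t\in[0,1]$.

*Proof of (b).* Let $Z(s)=\sum_a\pi(a\mid s)e^{h(s,a)}\in[1,e^\eta]$. Advantages average to zero under $\pi$, so (1) gives

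$$J_f(\pi^h)-J_f(\pi)=\sum_{s\text{ reachable}}\frac{d^{\pi^h}(s)}{d^\pi(s)Z(s)}\sum_a\big(e^{h(s,a)}-1\big)g(s,a).\tag{9}$$

By (a), each prefactor lies in $[e^{-(S+1)\eta},e^{S\eta}]\subseteq[1/2,e^{1/4}]$. Taking $h=\eta\mathbf 1_U$ proves (b).

*Proof of (c).* Let $(Q,V)$ solve (2). For $h\in[0,\eta]^m$, the weights $w=(1-\tau)e^h$ lie in $[1-\tau,\tau]$. At every state,

$$\mathbb E_\pi[w(Q-V)]\le\mathbb E_\pi\Delta_\tau(Q-V)=0.$$

Since $Q-V$ is the advantage of $\pi_\tau$, Equation (1) gives $J_f(\pi^h)\le J_f(\pi_\tau)$. For the lower bound, apply (b) with radius $\eta_0$ and $U=\{g\ge0\}$. The upper bound follows from (9), because $e^{1/4}(e^\eta-1)\le2\eta$ for $\eta\le1/4$. □

### A.3 The Geometric Rate: Proofs of Theorem 7 and Corollary 8

Let $w=1$ for full steps and $w=1+\theta\le3/2$ for partial steps. Define

$$F_\beta(\pi)=J(\pi)/\beta+w\sum_i\log d_i^\pi.$$

A *phase* consists of the iterations with one value of $\beta$.

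**Every step increases the potential.** Put $y_i=d_i^{\pi_\tau}/d_i^\pi$ and $Y=\sum_iy_i$. Then

$$J(\pi_\tau)-J(\pi)=G-\beta(Y-m).$$

For a full step, $\eta_0=\eta$, and Proposition 5(a) gives $|\log y_i|\le S\eta\le1$. Since $e^x-1-x\le x^2$ for $|x|\le1$, the potential increases by

$$G/\beta-\sum_i(y_i-1-\log y_i)\ge\eta/4-mS^2\eta^2\ge\eta/8.$$

For a partial step, let $u_i=\alpha(y_i-1)$, so that $\sum_i|u_i|\le\theta/2$. We have $\log(1+u_i)\ge u_i-u_i^2$ and $G/\beta\ge2\theta m$. The potential increases by at least

$$\alpha\big[G/\beta+\theta(Y-m)\big]-w\sum_iu_i^2\ge\alpha\theta(m+Y)-\frac{3\theta^2}{8}=\frac{\theta^2}{8}.$$

Write $\delta$ for the applicable increment, $\eta/8$ or $\theta^2/8$.

**A phase ends with a certificate.** If $G<\eta_0\beta/4$, Proposition 5(c) gives $g_f^\pi(i)<\beta/2$ for all $i$. For any policy $\mu$, put $v_i=d_i^\mu/d_i^\pi$. Equation (1) gives

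$$J(\mu)-J(\pi)+\beta\sum_i(v_i-1)=\sum_iv_i\,g_f^\pi(i)\le\frac\beta2\sum_iv_i.$$

Therefore

$$J(\mu)-J(\pi)\le\beta\Big(m-\frac12\sum_iv_i\Big).\tag{10}$$

In particular, the returned policy is $\varepsilon$-optimal.

**Later phases are short.** Since $w\log v\le v$ for $v>0$, Equation (10) implies

$$F_{\beta/2}(\mu)-F_{\beta/2}(\pi)\le2m+\sum_i(w\log v_i-v_i)\le2m$$

for every full-support $\mu$. The next phase thus contains at most $2m/\delta$ steps.

**The first phase.** Fix a reward $f\ge0$ and a state $s$. Averaging (7) over the actions of a policy $\mu$ gives

$$J_f(\mu)=\mathbb E^\mu[\text{reward before the first visit to }s]+q^\mu(s)\,\frac{\sum_a\mu(a\mid s)G_a}{\sum_a\mu(a\mid s)e_a}.$$

Here the first term counts the whole episode if $s$ is never visited. That term, $q^\mu(s)$, $G_a$, and $e_a$ do not depend on $\mu(\cdot\mid s)$. Moreover, $G_a\ge0$ and $1/H\le e_a\le1$.

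Replacing $\mu(\cdot\mid s)$ by the uniform distribution therefore reduces $J_f$ by a factor of at most $mH$. Doing so at each state, with $f$ an indicator, yields $d_i^\mu\le(mH)^Sd_i^{\pi_0}$ for the uniform policy $\pi_0$. Since $0\le J\le H$, the first phase has at most $(1+2mS\log(mH))/\delta$ steps.

There are at most $1+\lceil\log_2(mH/\varepsilon)\rceil$ phases, each with one iteration that takes no step. The total is $O(mL/\delta)$, which proves Theorem 7. □

*Proof of Corollary 8.* If $\max_ig_f^\pi(i)\ge\beta/2$, the sign step gains at least $\eta\beta/4$ by Proposition 5(b). Otherwise (10) holds. The full-step proof therefore applies unchanged.

After $k$ steps, each action probability is proportional to $(1+1/(8mS^2))^j$ for some integer $0\le j\le k$. Also, $\beta$ is $H$ divided by a power of two. These numbers have polynomial bit length. Each iteration solves two rational linear systems built from them and the input. □

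### A.4 Counts and Reachability: Proof of Lemma 10

Assume $B$ is nonempty. Add a node $\partial$, and view each episode as a closed walk that starts and ends at $\partial$. Let $M(x,y)$ be the expected number of transitions from $x$ to $y$ under $\pi$.

Call a transition *early* if no node up to and including its origin lies in $B$. Let $\phi(x)$ be the expected number of early departures from $x$, divided by the expected number of all departures. Set $\phi(x)=0$ if the latter is zero. Then $\phi(\partial)=1$ and $\phi=0$ on $B$. By the Markov property, the expected number of early transitions from $x$ to $y$ is $\phi(x)M(x,y)$.

The function $\phi$ takes at most $S+1$ values, including zero and one. Two consecutive values $\phi_-<\phi_+$ therefore differ by at least $1/S$. Let $W=\{x:\phi(x)\le\phi_-\}$. This set contains $B$ and excludes $\partial$.

Let $M_W$ be the expected number of entries into $W$ under $\pi$. Since the walk is closed, this is also the expected number of exits.

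The early transitions form a walk from $\partial$. It ends in $B$ if the episode reaches $B$, and at $\partial$ otherwise. Hence the number of early entries into $W$, minus the number of early exits, is the indicator of reaching $B$. Taking expectations,

$$\mathbb P^\pi(\text{reach }B)\ge\phi_+M_W-\phi_-M_W\ge M_W/S.$$

An episode of $\mu$ that reaches $B$ through $\mathcal K'$ must enter $W$ from a node of $\mathcal K'\cup\{\partial\}$. Expected transition counts out of a state are nonnegative linear combinations of its pair counts, and those out of $\partial$ do not depend on the policy. The expected number of such entries under $\mu$ is thus at most $CM_W$. Markov's inequality completes the proof. □

### A.5 The Sampled Algorithm: Proof of Theorem 9

Write $d=d^\pi$ for the current policy, and define

$$\Phi=\sum_{i\in\mathcal K}\frac{z_i}{d_i},\qquad F=J(\pi)-\beta\Phi.$$

After the record update of a round, let $b_i=\beta z_i/d_i^2$ on $\mathcal K$ and $b_i=0$ elsewhere. Let $g=g^\pi_{r+b}$, and let $x(s)$ be the probability estimated by $\hat x(s)$. Note that $J_b(\pi)=\beta\Phi$.

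Call a round *accurate* if the following hold, where (ii) and (iii) refer to the enlarged set $\mathcal K$:

- (i) $|\hat x(s)-x(s)|\le p/2$ for every previously undiscovered $s$.
- (ii) $d_i/2\le\hat d_i\le2d_i$ for every $i\in\mathcal K$.
- (iii) $|\hat g(i)-g(i)|\le\beta/16$ for every $i\in\mathcal K$.

**Step 1: accurate rounds preserve the potential bound.** Suppose all estimates so far satisfy (i)–(iii). The policy is uniform outside $\mathcal K$. A newly added state has $x(s)\ge p/2$, so its pairs have $d_i\ge p/(2m)$. Every record on $\mathcal K$ therefore lies in $[p/(4m),2H]$.

Creating a record raises $\Phi$ by at most two. Raising a record from $z$ to $z'=\hat d_i\le2d_i$ raises $\Phi$ by

$$(z'-z)/d_i\le2(1-z/z')\le2\log(z'/z).$$

All record updates together lower $F$ by at most

$$2\beta m\big(1+\log(8mH/p)\big)\le1.\tag{11}$$

Indeed, the left side is $O\big(\varepsilon^2(cm)^{-1}(1+\log(cm/\varepsilon))\big)$, which is at most one for a large absolute constant $c$. We also take $c\ge48$.

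Now consider a policy step with $U\ne\emptyset$, taken when $\beta\Phi\le2$. Condition (iii) gives $g\ge\beta/16$ on $U$. By Proposition 5(b), $J_{r+b}$ increases by at least $\eta\beta/32$.

Write the new counts as $d_ie^{u_i}$. Proposition 5(a) gives $|u_i|\le S\eta$. The change in $F$ equals

$$J_{r+b}(\pi[U])-J_{r+b}(\pi)-\beta\sum_{i\in\mathcal K}\frac{z_i}{d_i}\big(e^{u_i}+e^{-u_i}-2\big)\ \ge\ \frac{\eta\beta}{32}-4S^2\eta^2=\frac{\eta\beta}{64}.\tag{12}$$

Initially $F\ge0$, and always $J\le1$. Induction using (11) and (12) shows that after every record update and every policy step,

$$F\ge-1,\qquad\beta\Phi\le2.\tag{13}$$

Since $F\le1$, the policy steps increase $F$ by at most two in total. At most $128/(\eta\beta)$ rounds have $U\neq\emptyset$, and at most $S$ rounds add a state. If all rounds are accurate, the stopping condition is met within $T$ rounds.

**Step 2: discovered states remain observable.** Consider the start of a round, with all earlier rounds accurate. For $i\in\mathcal K$, Equation (13) gives

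$$d_i\ge z_i/\Phi\ge p\beta/(8m)=\nu.$$

Suppose $s$ was added in an earlier round with policy $\mu$. Let $\mathcal K'$ be the discovered set at the start of that round. Under $\mu$, state $s$ is reached through $\mathcal K'$ with probability at least $p/2$. Records never decrease, so

$$d_i^\mu\le2z_i\le(4/\beta)\,d_i\qquad(i\in\mathcal K').$$

Lemma 10 gives $q^\pi(s)\ge p\beta/(8S)\ge\nu$. Thus

$$q^\pi(s)\ge\nu,\qquad d_{s,a}\ge\nu\tag{14}$$

on $\mathcal K$. The same bounds hold at undiscovered states with $x(s)\ge p/2$.

Let $\mathcal K^+$ be the union of $\mathcal K$ and these states. It is determined before the round is sampled. Under (i), it contains every state added in the round.

**Step 3: each round is accurate with high probability.** Condition on an accurate history. Let $N_i$ be the count of $i=(s,a)$ in one episode. Starting from $s$, its mean is $d_i/q^\pi(s)$. This also bounds the expected number of further visits after any visit to $i$. By (14),

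$$\mathbb EN_i^2\le d_i+2d_i^2/q^\pi(s)\le3d_i^2/\nu\qquad(i\in\mathcal K^+).$$

By Chebyshev's inequality, each of the bounds

$$|\hat x(s)-x(s)|\le\zeta,\qquad|\hat d_i/d_i-1|\le\zeta\quad(i\in\mathcal K^+)$$

fails with probability at most $3/(\nu n\zeta^2)$. Suppose they all hold. Then (i) and (ii) hold, so (13) remains true after the record update. Also, $|\hat b_i-b_i|\le3\zeta b_i$. Equation (8) and linearity in the reward give

$$|g^\pi_{r+\hat b}(i)-g(i)|\le3\zeta\beta\Phi\le6\zeta.\tag{15}$$

Next consider the fresh evaluation episodes. Rewards lie in $[0,1]$, and expected future reward is at most one. The original return therefore has second moment

$$\mathbb E\sum_tr_t^2+2\,\mathbb E\sum_tr_t\sum_{t'>t}r_{t'}\le3J(\pi)\le3.$$

Let $X$ be the return including $\hat b$. Since $\hat b\le2b$, we have $\mathbb EX\le5$ and

$$\|X\|_2\le\sqrt3+\sum_{i\in\mathcal K}\hat b_i\|N_i\|_2\le\sqrt3+2\beta\Phi\sqrt{3/\nu}\le5\sqrt{3/\nu}.$$

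The variables $R_{s,a}$ and $R_s$ lie in $[0,X]$, and $I_{s,a}$ and $I_s$ are indicators. Each of their at most $4m$ sample means is within $\zeta$ of its expectation, except with probability $75/(\nu n\zeta^2)$.

Suppose these bounds hold. Since $\mathbb EI_s\ge\nu>\zeta$ on $\mathcal K$, the empirical ratio in (3) is defined. It lies in $[0,1]$, so its error is at most $2\zeta/\nu$. Together with (15), this gives

$$|\hat g(i)-g(i)|\le2\zeta+5\cdot\frac{2\zeta}{\nu}+6\zeta\le\frac{18\zeta}{\nu}\le\frac\beta{16}.$$

We used at most $6m$ estimates. The conditional probability that the round is inaccurate is therefore at most $450m/(\nu n\zeta^2)\le1/(10T)$. A union bound over the first inaccurate round shows that all rounds are accurate with probability at least $9/10$.

**Step 4: the returned policy is nearly optimal.** In the final round, $U$ is empty. Since $z_i\ge\hat d_i\ge d_i/2$, we have

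$$g(i)\le3\beta/16\le\tfrac12b_id_i\qquad(i\in\mathcal K).$$

Thus $A^\pi_{r+b}\le b/2$ on $\mathcal K$. Let $\mu$ be any policy that is uniform outside $\mathcal K$. It agrees with $\pi$ there, so those states contribute zero in (1). It follows that

$$J(\mu)+\frac12\sum_{i\in\mathcal K}d_i^\mu b_i\le J(\pi)+\beta\Phi\le3.\tag{16}$$

We apply (16) twice. First, fix $i\in\mathcal K$ and let $\mu$ be the policy that set the record $z_i$. It is uniform outside $\mathcal K$ and has $d_i^\mu\ge z_i/2$. Equation (16) gives $\beta(z_i/d_i)^2\le12$. Summing over pairs,

$$\beta\Phi\le m\sqrt{12\beta}\le\varepsilon/2.\tag{17}$$

Second, let $\mu$ follow an optimal stationary policy on $\mathcal K$ and be uniform elsewhere. Since $b_i\ge\beta/(2d_i)$, Equation (16) gives $d_i^\mu\le(12/\beta)d_i$ on $\mathcal K$.

No state was added in the final round. By (i), $\pi$ visits the complement of $\mathcal K$ with probability at most $2pS$. Lemma 10 bounds the same probability under $\mu$ by

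$$\frac{12}{\beta}\cdot S\cdot2pS=\frac\varepsilon2.$$

Until such a visit, $\mu$ agrees with the optimal policy. Since $0\le V^\mu\le V^*\le1$, we obtain $J(\mu)\ge J^*-\varepsilon/2$. Equations (16) and (17) now give

$$J(\pi)\ge J(\mu)-\beta\Phi\ge J^*-\varepsilon.$$

The policy, records, sample sums, and latest actions occupy $O(m)$ numbers, and each round uses $2n$ episodes. □
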